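# Polynomial Rigidity of Margin Complexity in Communication PSPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mc-rigidity of a sign matrix is the least margin complexity that can be reached by changing a given number of its entries. Linial and Shraibman conjectured a statement that would give a matrix in $PSPACE^{cc}$ with polynomial mc-rigidity against a constant fraction of changes. Their candidate, the Walsh–Hadamard matrix, is now known to fail. The best earlier bound we know for an $N\times N$ matrix in this class is $2^{\Omega((\log N)^{1/4})}$. We prove the bound $\Omega(N^{1/4})$ for almost every matrix of parities on $\Theta(\log^4N)$ bits.

The same method gives a function in $PSPACE^{cc}$ whose Arthur–Merlin complexity, randomized PP complexity and complexity at every level of the polynomial hierarchy are linear in the input length. We also show that a matrix of polylogarithmic margin complexity can have polynomial rank rigidity.

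The proofs combine two recent rigidity theorems with a sampling argument. The matrices with polynomial rigidity are random rather than explicit, and the exponent $1/4$ falls short of the largest possible value $1/2$.

## 1. Introduction

A concept class on a finite sample is a sign matrix, with a row for each point and a column for each concept. A large margin classifier represents both by unit vectors. The *margin complexity* $\mathrm{mc}(A)$ is the least $\mu$ for which there are unit vectors $u_x,v_y$ with

$$a_{xy}\langle u_x,v_y\rangle\geqslant 1/\mu\qquad\text{for all }x,y.$$

For an $N\times N$ matrix it lies between $1$ and $\sqrt N$. A soft margin classifier gives up on some entries in order to separate the others better. Linial and Shraibman [15] measured the possible gain by the *mc-rigidity*

$$\mathrm{mc}_r(A,l)=\min\{\mathrm{mc}(B): B\text{ differs from }A\text{ in at most }l\text{ entries}\}.$$

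Almost every sign matrix has $\mathrm{mc}_r(A,\epsilon N^2)=\Theta(\sqrt N)$ for a small constant $\epsilon$ [15, 16]. The harder question is whether a *simple* matrix can behave similarly. A natural meaning of 'simple' is membership in the class $PSPACE^{cc}$ of Babai, Frankl and Simon [5]. Such a matrix is described by $N^{1+o(1)}$ bits, so counting alone cannot give a polynomial bound.

Linial and Shraibman showed that a bound of $2^{(\log\log N)^{\omega(1)}}$ would place a matrix outside $PH^{cc}$ and $AM^{cc}$. They proved $\Omega(\sqrt{\log N})$ for every matrix with $\mathrm{mc}(A)=\Omega(\sqrt N)$, and conjectured $\Omega(\sqrt N)$. The intended application was to the Walsh–Hadamard matrix

$$H_n(x,y)=(-1)^{x\cdot y},\qquad x,y\in\mathbb F_2^n.$$

The class separations have since been obtained through rank rigidity, by Cao, Qi and Wang [8] and by Kominers and Thaler (see [22]). The latter also proved that the Arthur–Merlin complexity of $H_n$ is $\Omega(\sqrt n)$. We use the following case of [8, Theorem 3.1].

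**Theorem 1.1 (Cao, Qi and Wang [8]).** *Let $p$ be a prime, let $\mathbb F$ be a field containing a primitive $p$th root of unity $\omega$, and let $n\geqslant100$. Every matrix over $\mathbb F$ of rank at most $2^{\sqrt n}$ differs from $(\omega^{x\cdot y})_{x,y\in\mathbb Z_p^n}$ in more than a $1/512$ fraction of the entries.*

Wunderlich then passed from values to signs.

**Theorem 1.2 (Wunderlich [22, Theorem 1.2]).** *There is a constant $c_0>0$ such that the following holds for all large $n$. If an integer matrix $B$ without zero entries agrees in sign with $H_n$ on at least two thirds of the entries, then*

$$\log(2+\operatorname{rank}B)\cdot\log(2+\|B\|_\infty)\geqslant c_0\sqrt n .$$

Both theorems build on recent work of OpenAI on tensors placed in the Euclidean plane, for which we refer to [8, 22]. We use them as black boxes.

With $N=2^n$, Wunderlich obtains

$$2^{\Omega((\log N)^{1/4})}\leqslant \mathrm{mc}_r(H_n,N^2/3)\leqslant 2^{O(\sqrt{\log N\log\log N})}. \tag{1.1}$$

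The upper bound, which descends from the interpolation argument of Alman and Williams [1], refutes the conjecture of [15]. It leaves open whether any matrix in $PSPACE^{cc}$ has polynomial mc-rigidity. We show that such matrices exist, and that they are the small random submatrices of $H_n$.

Choose $x_1,\dots,x_N,y_1,\dots,y_N\in\mathbb F_2^n$ independently and uniformly, and let $P_{N,n}$ be the matrix with entries $(-1)^{x_i\cdot y_j}$. In learning terms, it records $N$ random parities on $N$ random points.

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following properties.*

1. *If $n\geqslant C\log^4N$, then with probability at least $1-4e^{-cN}$,*
$$\mathrm{mc}_r(P_{N,n},\,0.3N^2)\geqslant cN^{1/4}.$$
2. *If $0<\eta<1/4$ and $n\geqslant C\eta^{-12}\log^8N$, then with probability at least $1-4e^{-c\eta^2N}$,*
$$\mathrm{mc}_r\big(P_{N,n},\,(\tfrac12-\eta)N^2\big)\geqslant c\eta^2N^{1/4}.$$

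The communication lower bounds quoted above are at most the square root of the input length. We obtain linear bounds, which is the largest possible order.

**Theorem 4.4.** *Let $N=2^m$ and $n=m^{\lceil\log m\rceil}$. The matrices $P_{N,n}$ belong to $\oplus P^{cc}\subseteq PSPACE^{cc}$. With probability $1-e^{-\Omega(N)}$:*

1. *their Arthur–Merlin and randomized PP costs are at least $m/2-O(1)$;*
2. *every formula over rectangles of depth at most $\frac13\log m$ that agrees with $P_{N,n}$ on a $0.999$ fraction of the entries has $\Omega(\sqrt N)$ nodes.*

High mc-rigidity implies a bounded form of rank rigidity [15, Claim 5.7]. The reverse implication fails badly.

**Theorem 5.2.** *There is a constant $\epsilon_1>0$ such that, for every field $\mathbb F$ and all large $N$, some $N\times N$ sign matrix $A$ has $\mathrm{mc}(A)=O(\log^5N)$, while its 0–1 version keeps rank $\Omega(N^{1/3})$ over $\mathbb F$ after any $\epsilon_1N^2$ changes. For $\mathbb F=\mathbb F_q$ one also has the bound $\Omega(\sqrt N/\log q)$.*

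These results have a common source. If a matrix is far from all matrices described by $b$ bits per row and column, then so is a random submatrix of order $O(b^2)$, however large the original matrix was.

We prove this by exhaustive sampling, a method due to Arora, Karger and Karpinski [4] and Goldreich, Goldwasser and Ron [10]. The statement is a version of the subsampling theorems for dense constraint satisfaction problems [2, 6]. We include a proof because the dependence on $b$ determines our exponents. Passing to a small hard submatrix is also the theme of hardness condensation [12, 13]. Our contribution is to apply these ideas to rigidity, together with the reductions needed for that.

We have not achieved everything that [15] asks for. The matrices $P_{N,n}$ use $N\,\mathrm{polylog}\,N$ random bits, and we do not improve (1.1) for any explicit matrix.

Section 2 fixes notation, and Section 3 proves the sampling theorem. Section 4 treats mc-rigidity and communication complexity classes, and Section 5 treats rank rigidity. Section 6 lists the remaining problems.

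## 2. Background and notation

**Basic notation.** Logarithms are to base two, and $N$ is assumed large. The largest absolute value of an entry of $B$ is $\|B\|_\infty$, and $J$ is the all-ones matrix. Polynomials are applied to matrices entry by entry. Rank is submultiplicative under entrywise products, so a polynomial of degree $\delta$ in a matrix of rank $r$ has rank at most $(r+1)^\delta$. The 0–1 version $\bar A$ of a sign matrix has $0$ in place of $-1$. The $\mathbb F_2$-rank of a sign matrix $((-1)^{m_{xy}})$ is the rank of $(m_{xy})$ over $\mathbb F_2$.

**Samples.** For a matrix $A$ on $X\times Y$, let $A[N]$ be the random matrix $(A(x_i,y_j))_{i,j\leqslant N}$, where all $x_i\in X$ and $y_j\in Y$ are independent and uniform. Thus $P_{N,n}=H_n[N]$.

**Decoders.** A *decoder of length* $b\geqslant1$ is a map $D:\Sigma\times\Sigma\to\{-1,0,1\}$ with $|\Sigma|\leqslant2^b$. For distributions $\pi$ on $X$ and $\nu$ on $Y$, put

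$$\mathrm{err}_D(A;\pi,\nu)=\min_{U:X\to\Sigma,\ V:Y\to\Sigma}\ \Pr_{x\sim\pi,\,y\sim\nu}\big[D(U(x),V(y))\neq A(x,y)\big].$$

We omit $\pi,\nu$ when they are uniform. Equal rows may be given equal labels without increasing the error, and likewise for columns. Hence $\mathrm{err}_D(A[N])=\mathrm{err}_D(A;\hat\pi,\hat\nu)$, where $\hat\pi,\hat\nu$ are the empirical distributions of the sample.

Our main decoder is

$$\Lambda_s(u,v)=\operatorname{sign}(2\langle u,v\rangle-1),\qquad u,v\in\{-1,0,1\}^s,$$

of length $2s$. Padding with zeros shows that $\mathrm{err}_{\Lambda_s}$ is non-increasing in $s$. A matrix produced by $\Lambda_s$ has margin complexity at most $2s+1$, as the vectors $(\sqrt2u,1)$ and $(\sqrt2v,-1)$ show. Hyperplane rounding gives a standard approximate converse (compare [22, Corollary 2.1]).

**Lemma 2.1.** *If $\mathrm{mc}(B)\leqslant\mu$, then $\mathrm{err}_{\Lambda_s}(B)\leqslant e^{-s/(8\mu^2)}$.*

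**Proof.** Let unit vectors $u_x,v_y$ realize the margin, and let $g$ be a standard Gaussian vector. Then

$$\mathbb E\big[b_{xy}\operatorname{sign}\langle g,u_x\rangle\operatorname{sign}\langle g,v_y\rangle\big]=\frac2\pi\arcsin\big(b_{xy}\langle u_x,v_y\rangle\big)\geqslant\frac1{2\mu}.$$

Label each row and column by its signs under $s$ independent copies of $g$. By Hoeffding's inequality, each entry is decoded wrongly with probability at most $e^{-s/(8\mu^2)}$. Some choice of the copies does at least as well as the average. □

## 3. Rigidity survives sampling

**Theorem 3.1.** *Let $A$ be a sign matrix, $D$ a decoder of length $b$, and $0<\eta<1$. If $N\geqslant2^{15}b^2/\eta^4$, then with probability at least $1-4e^{-\eta^2N/16}$,*

$$\mathrm{err}_D(A[N])\geqslant\mathrm{err}_D(A)-\eta .$$

A union bound over the labellings of the sample would not work. There are $2^{2Nb}$ labellings, while in our applications the sample has only $2Nn$ bits of entropy, with $n$ much smaller than $b$. Instead we show that a nearly optimal labelling is determined by the labels of $O(b/\eta^2)$ rows.

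### 3.1. Proof of Theorem 3.1

We sample one side at a time.

**Lemma 3.2.** *Let $\pi,\nu$ be arbitrary, and let $\hat\pi$ be the empirical distribution of independent $x_1,\dots,x_N\sim\pi$. If $N\geqslant2^{11}b^2/\eta^4$, then*

$$\Pr\big[\mathrm{err}_D(A;\hat\pi,\nu)<\mathrm{err}_D(A;\pi,\nu)-\eta\big]\leqslant2e^{-\eta^2N/4}.$$

**Proof.** Write $\epsilon=\mathrm{err}_D(A;\pi,\nu)$, and let $\mathcal B$ be the event in the statement. For $V:Y\to\Sigma$ define

$$g_V(x)=\min_{u\in\Sigma}\Pr_{y\sim\nu}[D(u,V(y))\neq A(x,y)].$$

For every $V$ we have $\mathbb E_\pi g_V\geqslant\epsilon$.

Let $k=\lceil256b/\eta^2\rceil$. Choose $I=(i_1,\dots,i_k)\in[N]^k$ uniformly and independently of the sample. Each $w\in\Sigma^k$ defines a labelling $V_w$ of the columns: $V_w(y)$ is the first $v\in\Sigma$, in a fixed order, that minimizes

$$\frac1k\,\big|\{j: D(w_j,v)\neq A(x_{i_j},y)\}\big|. \tag{3.1}$$

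Let $\mathcal E$ be the event that some $w$ satisfies

$$\frac1N\sum_{i\notin I}g_{V_w}(x_i)<\epsilon-\frac{3\eta}4. \tag{3.2}$$

We first show that $\Pr[\mathcal E]\geqslant\frac12\Pr[\mathcal B]$. Fix a sample in $\mathcal B$, and let $u_1,\dots,u_N$ be its row labels in an optimal labelling. Put

$$\ell(y,v)=\frac1N\big|\{i:D(u_i,v)\neq A(x_i,y)\}\big|,$$

so that $\mathbb E_y\min_v\ell(y,v)<\epsilon-\eta$. Take $w_j=u_{i_j}$, and denote (3.1) by $\hat\ell(y,v)$. This is an average of $k$ independent 0–1 variables of mean $\ell(y,v)$. The usual maximal form of Hoeffding's inequality gives, for each $y$,

$$\mathbb E_I\max_v|\hat\ell(y,v)-\ell(y,v)|\leqslant\sqrt{\frac{\ln(2|\Sigma|)}{2k}}\leqslant\sqrt{\frac bk}\leqslant\frac\eta{16}.$$

Since $V_w(y)$ minimizes $\hat\ell(y,\cdot)$, the non-negative quantity

$$\mathbb E_y\big[\ell(y,V_w(y))-\min_v\ell(y,v)\big]$$

has expectation at most $\eta/8$ over $I$. With probability at least $1/2$ it is at most $\eta/4$. In that case

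$$\frac1N\sum_{i=1}^Ng_{V_w}(x_i)\leqslant\mathbb E_y\,\ell(y,V_w(y))<\epsilon-\frac{3\eta}4,$$

and $\mathcal E$ occurs.

Next we bound $\Pr[\mathcal E]$ from above. Condition on $I$ and on $x_{i_1},\dots,x_{i_k}$. This fixes the at most $2^{bk}$ labellings $V_w$, and the other sample points remain independent. For each $w$, the left side of (3.2) has mean at least $\epsilon-k/N\geqslant\epsilon-\eta/4$. By Hoeffding's inequality, (3.2) has probability at most $e^{-\eta^2N/2}$. Finally,

$$bk\ln2\leqslant257b^2/\eta^2\leqslant\eta^2N/4,$$

so $\Pr[\mathcal E]\leqslant e^{-\eta^2N/4}$. □

To prove Theorem 3.1, apply the lemma to the rows, with $\eta/2$ in place of $\eta$. Then fix the sampled rows and apply it to the transposed matrix and decoder. □

For margin complexity the theorem takes the following form.

**Corollary 3.3.** *Let $0<\eta<\epsilon<1$, and suppose that $\mathrm{err}_{\Lambda_{\lfloor\sqrt N\rfloor}}(A)\geqslant\epsilon$. This holds in particular if $\mathrm{mc}_r(A,\epsilon|X||Y|)>2\sqrt N+1$. Then with probability at least $1-4e^{-\eta^2N/64}$,*

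$$\mathrm{mc}_r\big(A[N],(\epsilon-\eta)N^2\big)\geqslant2^{-8}\eta^2N^{1/4}.$$

**Proof.** Let $\mu=2^{-8}\eta^2N^{1/4}$. We may assume $\mu>1$. Put $s=\lceil8\mu^2\ln(4/\eta)\rceil$. Then

$$s\leqslant9\mu^2\cdot\frac4\eta\leqslant36\cdot2^{-16}\eta^2\sqrt N .$$

Thus $s\leqslant\lfloor\sqrt N\rfloor$ and $N\geqslant2^{15}(2s)^2/(\eta/2)^4$. By Theorem 3.1, with the stated probability $\mathrm{err}_{\Lambda_s}(A[N])\geqslant\epsilon-\eta/2$.

If a matrix $B$ with $\mathrm{mc}(B)\leqslant\mu$ were within distance $(\epsilon-\eta)N^2$ of $A[N]$, Lemma 2.1 would give $\mathrm{err}_{\Lambda_s}(A[N])\leqslant\epsilon-\eta+\eta/4$, a contradiction. □

So every family with unbounded mc-rigidity against a constant fraction of changes has submatrices with polynomial mc-rigidity. The original rate of growth affects only the size of the matrix from which we must sample.

## 4. Polynomial lower bounds on mc-rigidity

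**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following properties.*

1. *If $n\geqslant C\log^4N$, then $\mathrm{mc}_r(P_{N,n},0.3N^2)\geqslant cN^{1/4}$ with probability at least $1-4e^{-cN}$.*
2. *If $0<\eta<1/4$ and $n\geqslant C\eta^{-12}\log^8N$, then $\mathrm{mc}_r(P_{N,n},(\frac12-\eta)N^2)\geqslant c\eta^2N^{1/4}$ with probability at least $1-4e^{-c\eta^2N}$.*

For the second part we extend Theorem 1.2 to errors near one half. We use the signed translates of [1] and the rational approximation of the sign function from [7, 17]. Both also appear in [22].

**Lemma 4.2.** *Let $0<\eta<1/4$ and $n\geqslant C\eta^{-12}\log^8N$, where $C$ is a large constant. Let $B$ be a $2^n\times2^n$ integer matrix without zero entries, with $\operatorname{rank}B\leqslant N$ and $\|B\|_\infty\leqslant N$. Then $\operatorname{sign}B$ differs from $H_n$ in more than a $(1-\eta)/2$ fraction of the entries.*

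**Proof.** Suppose not. For uniform $a,a'\in\mathbb F_2^n$, consider the matrix

$$(-1)^{a\cdot y+a'\cdot x+a\cdot a'}B(x+a,\,y+a').$$

It has the same rank and largest absolute entry as $B$. At each fixed $(x,y)$, its sign differs from $H_n(x,y)$ with probability at most $(1-\eta)/2$.

Let $k$ be the least odd integer that is at least $3/\eta^2$. The majority of the signs of $k$ independent translates errs with probability at most $e^{-k\eta^2/2}<1/3$. Fix translates $B_1,\dots,B_k$ whose majority errs on at most one third of the entries.

Let $h$ be the least integer with $9^h>2k$, and define

$$\Phi(z)=\prod_{j=0}^{\lceil\log N\rceil}(z+2^j)^{2h},\qquad R(z)=\Phi(z)-\Phi(-z),\qquad Q(z)=\Phi(z)+\Phi(-z).$$

These polynomials have degree at most $\delta=2h(\lceil\log N\rceil+1)$. For $1\leqslant z\leqslant N$, every ratio $|2^j-z|/(2^j+z)$ is at most $1$, and one of them is at most $1/3$. Hence $0\leqslant\Phi(-z)/\Phi(z)\leqslant9^{-h}$. By symmetry, whenever $1\leqslant|z|\leqslant N$,

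$$Q(z)>0\qquad\text{and}\qquad|R(z)/Q(z)-\operatorname{sign}z|\leqslant2\cdot9^{-h}<1/k .$$

A sum of $k$ signs is odd. Therefore the integer matrix

$$B^*=\sum_{i=1}^kR(B_i)\prod_{l\neq i}Q(B_l)$$

has no zero entries, and its sign is the majority of the signs of the $B_i$. Moreover,

$$\operatorname{rank}B^*\leqslant k(N+1)^{\delta k},\qquad\|B^*\|_\infty\leqslant k\big(2(3N)^\delta\big)^k.$$

The logarithms of both bounds are $O(\eta^{-3}\log^2N)$. Theorem 1.2 gives $\sqrt n=O(\eta^{-6}\log^4N)$, which is false for large $C$. □

**Proof of Theorem 4.1.** Let $s=\lfloor\sqrt N\rfloor$. A matrix produced by $\Lambda_s$ is the sign of $2UV^t-J$, where the rows of $U$ and $V$ are the labels. The latter matrix has odd integer entries of absolute value at most $2s+1\leqslant N$, and rank at most $s+1\leqslant N$.

If $n\geqslant C\log^4N$, Theorem 1.2 gives $\mathrm{err}_{\Lambda_s}(H_n)>1/3$. Part (1) follows from Corollary 3.3 with $\epsilon=1/3$ and $\eta=1/30$.

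Under the hypothesis of (2), Lemma 4.2 gives $\mathrm{err}_{\Lambda_s}(H_n)>(1-\eta)/2$. Apply Corollary 3.3 with $\eta/2$ in place of $\eta$. □

**Remark.** The power $\log^4N$ cannot be lowered below $\log^{2-o(1)}N$. By [22, Proposition 2.3], for fixed $\epsilon$ there is a random matrix of margin complexity $2^{O(\sqrt{n\log n})}$ that equals $H_n$ at each entry with probability at least $1-\epsilon$. A sign matrix of $\mathbb F_2$-rank $n$ is a submatrix of $H_n$, possibly with repeated rows and columns, so it inherits this approximation. Polynomial mc-rigidity therefore requires $n=\Omega(\log^2N/\log\log N)$.

Although $H_n$ does not have polynomial mc-rigidity, other Hadamard matrices of small $\mathbb F_2$-rank do.

**Corollary 4.3.** *For every large $M$ that is a power of four, there is an $M\times M$ Hadamard matrix $K$ of $\mathbb F_2$-rank $O(\log^4M)$ with $\mathrm{mc}_r(K,0.3M^2)=\Omega(M^{1/8})$.*

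**Proof.** Let $N=\sqrt M$, let $A$ satisfy Theorem 4.1(1) with $n=\lceil C\log^4N\rceil$, and let $H=H_{\log N}$. Following Diţă [9], set

$$K\big((i,j),(k,l)\big)=H(i,k)\,A(j,k)\,H(j,l).$$

In the inner product of rows $(i,j)$ and $(i',j')$, the sum over $l$ vanishes unless $j=j'$. The sum over $k$ then vanishes unless $i=i'$. So $K$ is a Hadamard matrix, and its $\mathbb F_2$-rank is at most $n+2\log N$.

Fixing $(i,l)$ partitions $K$ into copies of $A$ with some rows and columns negated. After $0.3M^2$ changes, one of these copies has received at most $0.3N^2$ changes. □

### 4.1. Communication complexity classes

Let $N=2^m$, so that each player holds $m$ bits, and regard $+1$ as acceptance. We need only the following descriptions of the models [5, 22].

- An *Arthur–Merlin protocol* of cost $k$ gives a random matrix whose $+1$ entries form a union of at most $2^k$ rectangles.
- A *randomized PP protocol* of cost $k$ gives a random matrix that is $+1$ exactly where a sum of at most $2^k$ signed rectangle indicators is positive.
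- A *formula over rectangles* has AND and OR gates of unbounded fan-in. Its leaves are rectangles and their complements.

Both kinds of protocol must be correct on each entry with probability at least $2/3$. Formulas of size $2^{\mathrm{polylog}(m)}$ define $PH^{cc}$ when their depth is constant, and $PSPACE^{cc}$ when it is polylogarithmic. Every matrix has protocols of cost $m+O(1)$ and a formula of size $O(2^m)$.

**Theorem 4.4.** *Let $n=m^{\lceil\log m\rceil}$. The matrices $P_{N,n}$ belong to $\oplus P^{cc}\subseteq PSPACE^{cc}$. With probability $1-e^{-\Omega(N)}$:*

1. *their Arthur–Merlin and randomized PP costs are at least $m/2-O(1)$;*
2. *every formula over rectangles of depth at most $\frac13\log m$ that agrees with $P_{N,n}$ on a $0.999$ fraction of the entries has $\Omega(\sqrt N)$ nodes.*

**Proof.** The matrix is a parity of $n=2^{O(\log^2m)}$ rectangles. A balanced parity tree gives a formula of size $O(n^2)$ and depth $O(\log n)$. This proves the membership statements.

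For (1), Lemma 4.2 with $\eta=1/5$ gives $\mathrm{err}_{\Lambda_s}(H_n)>0.4$ for $s\leqslant\sqrt N$. Take $s=\lfloor c\sqrt N\rfloor$ with $c$ a small constant. By Theorem 3.1, with probability $1-e^{-\Omega(N)}$ we have $\mathrm{err}_{\Lambda_s}(P_{N,n})>1/3$.

A sum of $2^k$ signed rectangle indicators is an inner product of vectors in $\{-1,0,1\}^{2^k}$. By averaging, a protocol of either kind and of cost $k$ gives $\mathrm{err}_{\Lambda_{2^k}}(P_{N,n})\leqslant1/3$. Hence $2^k>s$.

For (2), fix the shape of a formula, meaning its tree, its gates and the signs of its leaves. Suppose it has $S\leqslant c\sqrt N$ nodes and depth $h\leqslant\frac13\log m$. The shape defines a decoder $D$ of length $S$: a label lists the leaves whose rectangles meet the given row or column.

We bound $\mathrm{err}_D(H_n)$ by the method of Razborov and Smolensky [18, 21], as in [8]. Put $t=9+\lceil\log_3S\rceil$. Replace each OR of a vector $z$ of bits by

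$$1-\prod_{j=1}^t\big(1-\langle a_j,z\rangle^2\big),$$

where the $a_j$ are independent uniform vectors over $\mathbb F_3$. Treat AND gates by complementation. On any input, each gate errs with probability at most $3^{-t}$. So for any choice of the rectangles, the formula agrees with a polynomial of degree $(2t)^h$ in their indicators, outside a $3^{-9}$ fraction of the entries.

In the $\pm1$ convention this polynomial has rank at most

$$(S+1)^{(2t)^h}+1\leqslant2^{(2m)^{h+1}}\leqslant2^{\sqrt n}$$

over $\mathbb F_3$. Theorem 1.1 gives $\mathrm{err}_D(H_n)\geqslant1/512-3^{-9}>1/600$. By Theorem 3.1 with $\eta=1/2000$, and for small enough $c$, we get $\mathrm{err}_D(P_{N,n})>1/1000$ except with probability $e^{-\Omega(N)}$. There are only $2^{O(\sqrt N)}$ shapes, so a union bound completes the proof. □

## 5. Relations with rank rigidity

The matrices of Section 4 have high mc-rigidity and very small rank over $\mathbb F_2$. We now construct matrices with the opposite behaviour. For odd $d$, let

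$$G_d(x,y)=\operatorname{sign}\langle x,y\rangle,\qquad x,y\in\{\pm1\}^d.$$

Since $|\langle x,y\rangle|\geqslant1$, we have $\mathrm{mc}(G_d)\leqslant d$.

A parity is a sum of thresholds, so worst-case hardness of $G_d$ follows easily from Theorem 1.1. Rigidity needs more. A constant fraction of changes can erase every entry with $|\langle x,y\rangle|=o(\sqrt d)$, and these are the entries on which that reduction relies. We instead encode a count in the correlation of $x$ and $y$, an idea from the work of Shaltiel and Viola [20] on majority. We do this at every dyadic scale, and arrange that one usable scale suffices.

**Theorem 5.1.** *There is a constant $\epsilon_0>0$ such that, over every field, a matrix that differs from $\bar G_d$ in at most an $\epsilon_0$ fraction of the entries has rank $2^{\Omega(d^{1/4}/\log^2d)}$.*

**Proof.** Take $\epsilon_0=e^{-81}/100$, and let $L$ be such a matrix, of rank $r$. Choose $p\in\{2,3\}$ different from the characteristic, and extend the field to contain a primitive $p$th root of unity $\omega$.

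Call $(x,y)$ *$\rho$-correlated* if its density with respect to the uniform distribution is $\prod_t(1+\rho x_ty_t)$. Suppose $3\leqslant|\rho|\sqrt d\leqslant9$. The density has second moment $(1+\rho^2)^d\leqslant e^{81}$. By Cauchy–Schwarz, $L(x,y)\neq\bar G_d(x,y)$ with probability at most $1/10$. By Hoeffding's inequality, $G_d(x,y)\neq\operatorname{sign}\rho$ with probability at most $e^{-9/2}$. Thus

$$\Pr\big[L(x,y)=\mathbf 1[\rho>0]\big]\geqslant7/8\qquad\text{when }3\leqslant|\rho|\sqrt d\leqslant9. \tag{5.1}$$

Let $n=\lfloor\sqrt d/51\rfloor$. For $a,a'\in\{0,\dots,p-1\}^n$, let $S=\sum_ia_ia'_i$, an integer in $[0,4n]$. If $4n|\alpha|+|\beta|\leqslant1$, there is a random pair of maps $a\mapsto x$, $a'\mapsto y$ under which $(x,y)$ is $(\alpha S+\beta)$-correlated. To construct it, generate each coordinate independently as follows.

- With probability $4n|\alpha|$, choose $i\in[n]$ uniformly and take independent signs of means $a_i/2$ and $\operatorname{sign}(\alpha)a'_i/2$.
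- With probability $|\beta|$, take the signs $1$ and $\operatorname{sign}\beta$.
- Otherwise take independent uniform signs.

Finally, multiply both signs by a common uniform sign. Once all the randomness is fixed, the matrix $(a,a')\mapsto L(x,y)$ has rank at most $r$.

For integers $0\leqslant z\leqslant4n$ and $0\leqslant j\leqslant j_0=\lfloor\log4n\rfloor$, and for $\sigma=\pm1$, use the correlation

$$\rho_{z,j,\sigma}=\frac3{\sqrt d}\Big(1+\frac{2\sigma(S-z)}{2^j}\Big).$$

Here $4n|\alpha|+|\beta|\leqslant(48n+3)/\sqrt d\leqslant1$, as required.

Let $q$ be the least odd integer that is at least $4\ln(5120n)$. Let $T_{z,j,\sigma}$ be the multilinear majority polynomial applied to $q$ independent matrices of this kind. Its rank is at most $(r+1)^q$. If more than half of the arguments of this polynomial equal the same bit, then its value is that bit, whatever field elements the other arguments are. Indeed, the restricted polynomial is multilinear and constant on a Boolean cube. So, in the range of (5.1), $T_{z,j,\sigma}$ equals $\mathbf 1[\rho_{z,j,\sigma}>0]$ except with probability $e^{-q/4}$.

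Define

$$M=\sum_{z=0}^{4n}\omega^z\prod_{j,\sigma}T_{z,j,\sigma},$$

and fix $(a,a')$. For $z=S$, every correlation equals $3/\sqrt d$, and every factor should be $1$. For $z\neq S$, choose $j$ with $2^j\leqslant|S-z|<2^{j+1}$ and $\sigma=-\operatorname{sign}(S-z)$. Then $-9<\rho_{z,j,\sigma}\sqrt d\leqslant-3$, and this factor should be $0$. The values of the other factors for this $z$ do not matter.

We have imposed at most $2(j_0+1)+4n\leqslant10n$ conditions. Hence $M(a,a')=\omega^S$ except with probability $10ne^{-q/4}\leqslant1/512$. Fix the randomness so that this fails on at most a $1/512$ fraction of the entries. By Theorem 1.1,

$$2^{\sqrt n}<\operatorname{rank}M\leqslant(4n+1)(r+1)^{2q(j_0+1)}.$$

Therefore $\log(r+1)=\Omega(\sqrt n/\log^2n)$, as claimed. □

Sampling turns this into a polynomial bound.

**Theorem 5.2.** *Fix a field $\mathbb F$, put $\epsilon_1=\epsilon_0/2$, and let $d$ be the least odd integer that is at least $\log^5N$. The matrix $A=G_d[N]$ has $\mathrm{mc}(A)\leqslant d$. With probability $1-e^{-\Omega(N)}$, every matrix over $\mathbb F$ within distance $\epsilon_1N^2$ of $\bar A$ has rank $\Omega(N^{1/3})$. For $\mathbb F=\mathbb F_q$ its rank is also $\Omega(\sqrt N/\log q)$.*

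Over an infinite field the labels have no finite length, so we need a substitute for Lemma 3.2. For a 0–1 matrix $M$ on $X\times Y$, let $e_r(\pi,\nu)$ be the least probability of disagreement between $M$ and a matrix of rank at most $r$ over $\mathbb F$.

**Lemma 5.3.** *For every $0<\eta<1$ there is a constant $C_\eta$ such that, if $r\geqslant1$ and $N\geqslant C_\eta(r^3+r\log|Y|)$, then*

$$\Pr[e_r(\hat\pi,\nu)<e_r(\pi,\nu)-\eta]\leqslant e^{-\eta^2N/2}.$$

**Proof.** For $V:Y\to\mathbb F^r$, for $T=(y_1,\dots,y_k)\in Y^k$, and for $W\in\mathbb F^{k\times r}$ with rows $W_j$, put

$$g_V(x)=\min_u\Pr_{y\sim\nu}[\langle u,V(y)\rangle\neq M(x,y)],\qquad g_{T,W}(x)=\min_u\frac1k\big|\{j:\langle u,W_j\rangle\neq M(x,y_j)\}\big|.$$

Fix $x$ and $V$. The sets $\{y:\langle u,V(y)\rangle=M(x,y)\}$ are zero sets of functions in a linear space of dimension at most $r+1$, so they have VC-dimension at most $r+1$. For such a family, the expected largest deviation between empirical and true measures on $k$ independent points is $O(\sqrt{r/k})$ [3]. Take $k=\lceil C'r/\eta^2\rceil$ with $C'$ large, let $T\sim\nu^k$, and set $W_j=V(y_j)$. Then for every $x$,

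$$\mathbb E_T|g_{T,W}(x)-g_V(x)|\leqslant\eta/8.$$

Suppose the event in the statement occurs, and let $V$ be optimal for $(\hat\pi,\nu)$. Then $\mathbb E_\pi g_V-\mathbb E_{\hat\pi}g_V>\eta$. Averaging over $T$ gives a pair $(T,W)$ with

$$\mathbb E_\pi g_{T,W}-\mathbb E_{\hat\pi}g_{T,W}>3\eta/4.$$

For any one function, this inequality has probability at most $e^{-\eta^2N}$.

It remains to count the functions $g_{T,W}$. Such a function is determined by $T$ and by which subsystems of the systems $Wu=z$, for $z\in\{0,1\}^k$, are solvable. Solvability is determined by which minors of the matrices $(W\,|\,z)$ vanish. These minors are at most $2^{2k+r+1}$ polynomials of degree at most $r$ in $kr$ variables.

Over any field, $t$ polynomials of degree at most $\delta$ in $v$ variables have at most $\binom{t\delta+v}{v}\leqslant(t\delta+1)^v$ zero patterns [19]. So there are at most $|Y|^k2^{O(k^2r)}$ functions. For large $C_\eta$ this is at most $e^{\eta^2N/2}$. □

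**Proof of Theorem 5.2.** The margin bound is inherited from $G_d$. By Theorem 5.1 and the choice of $d$, every matrix of rank at most $N$ differs from $\bar G_d$ in more than an $\epsilon_0$ fraction of the entries.

Apply Lemma 5.3 to the rows and then to the columns, with $\eta=\epsilon_0/4$ and $r=\lfloor cN^{1/3}\rfloor$. Its hypothesis holds for small $c$, since $\log|X|=\log|Y|=d$. This gives the first bound.

Over $\mathbb F_q$, use the decoder on $\mathbb F_q^r$ that returns $1$ when $\langle u,v\rangle=1$, returns $-1$ when $\langle u,v\rangle=0$, and returns $0$ otherwise. It has length $r\log q$. Theorem 3.1 with $\eta=\epsilon_0/2$ applies whenever $r\log q\leqslant c\sqrt N$, and gives the second bound. □

## 6. Discussion and open problems

Polynomial mc-rigidity, which [15] sought in the Walsh–Hadamard matrix, is present in almost all of its submatrices of a suitable order. Three gaps remain.

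The first is explicitness. We know no deterministic polynomial-time choice of the points $x_i,y_j$ for which Theorem 4.1 holds.

The second is the exponent. A margin of $1/\mu$ leads to labels of $O(\mu^2)$ bits, and Theorem 3.1 squares this again. The resulting threshold of $\sqrt N$ for the label length is also the rank at which the bound $\Omega(N^3/(r^2\log N))$ of Goldreich and Tal [11] for random Toeplitz matrices becomes nearly quadratic. We believe that the second squaring is unnecessary for parities.

**Conjecture 6.1.** *There are constants $C,\epsilon>0$ such that, for $n=\lceil\log^CN\rceil$, almost every $P_{N,n}$ satisfies $\mathrm{mc}_r(P_{N,n},\epsilon N^2)=\Omega(\sqrt N)$.*

The third is generality. Linial and Shraibman asked about *every* matrix with $\mathrm{mc}(A)=\Omega(\sqrt N)$. It is consistent with (1.1) that every such matrix has mc-rigidity $2^{(\log N)^{\Omega(1)}}$ against a small constant fraction of changes. This would give a spectral criterion, in the spirit of Lokam [14], for lying outside $PH^{cc}$. Our arguments do not decide it.
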